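\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Cost}{\mathcal{C}}
\newcommand{\Dom}{\mathcal{D}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\da}{^{\downarrow}}

\title{When is Matching Principal Components\\ the Best Gaussian Gromov-Wasserstein Plan?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Salmona, Delon and Desolneux proved that, among Gaussian transport plans between two Gaussian distributions, matching principal components minimizes the quadratic Gromov-Wasserstein cost. We study how far this extends to other continuous losses of polynomial growth. With two marginals, the same plan is always the best Gaussian plan if and only if the loss is submodular. This solves the Gaussian-restricted problem for every exponent $p\ge1$ and every positive power of the Euclidean distance, and the solution fails for every $p<1$. Our main result is that, unlike the classical rearrangement inequality, this principle breaks down for many marginals. We construct a smooth submodular loss and a large finite family of standard Gaussians on the line and the plane for which another Gaussian plan is strictly better. The dimensions are sharp: such failures start in dimension two for Gaussian plans, and in dimension three for plans induced by affine maps.
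\end{abstract}

\section{Introduction}

The Gromov-Wasserstein (GW) distances \cite{memoli} compare measures living on different spaces by looking for a transport plan which distorts pairwise distances as little as possible. Their multi-marginal version is used to compute barycenters \cite{BBS}. On Euclidean spaces, these problems have a common form. Given probability measures $\mu_1,\dots,\mu_k$ on $\R^{n_1},\dots,\R^{n_k}$, one minimizes
\begin{equation}\label{eq:cost}
\Cost_L(\pi)=\int\!\!\int L\big(\|x_1-x_1'\|^2,\dots,\|x_k-x_k'\|^2\big)\,d\pi(x)\,d\pi(x')
\end{equation}
over the set $\Pi(\mu_1,\dots,\mu_k)$ of plans with these marginals. Throughout the paper, a \emph{loss} is a continuous function $L:\R_+^k\to\R$ with at most polynomial growth. The $(p,q)$-GW distances \cite{spheres} correspond to $k=2$ and
\[
L_{p,q}(u,v)=|u^{q/2}-v^{q/2}|^p,
\]
and M\'emoli's original distances to $q=1$.

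Suppose that $\mu_i=\Nc(m_i,\Sigma_i)$, and let $\Sigma_i=P_iD_iP_i^T$ be orthogonal diagonalizations with non-increasing eigenvalues. Given independent standard normal variables $g_1,g_2,\dots$, we call \emph{PCA plan}, and denote by $\pi^*$, the joint law of the vectors
\begin{equation}\label{eq:pca}\tag{PCA}
X_i=m_i+P_iD_i^{\frac12}(g_1,\dots,g_{n_i})^T,\qquad i=1,\dots,k.
\end{equation}
Different choices of the $P_i$ may give different PCA plans, but all of them have the same cost. Salmona, Delon and Desolneux \cite[Theorem 4.1]{SDD} proved that, for $k=2$ and $L=L_{2,2}$, these plans solve the restricted problem
\begin{equation}\label{eq:gauss}\tag{Gauss}
\inf\big\{\Cost_L(\pi):\ \pi\in\Pi(\mu_1,\dots,\mu_k),\ \pi\text{ Gaussian}\big\}.
\end{equation}
They also conjectured that the restriction could be removed. This is now known to be false \cite{peyre,HSY}. For non-degenerate marginals, Huang, Sun and Yang \cite{HSY} showed that it can be removed only when the dimensions agree and the spectra are proportional. They also extended the restricted solution to elliptical laws, still for $L_{2,2}$. Sorted spectra give closed forms for inner product GW barycenters of centered Gaussians \cite{align} and for a multi-marginal Procrustes problem \cite{invariant} as well. All these results concern quadratic losses, for which the part of the cost of a Gaussian plan that has to be optimized is a sum of traces.

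In this work we ask how far the theorem of \cite{SDD} extends: for which losses, and for how many marginals, does the PCA plan solve \eqref{eq:gauss}? The natural class to consider is that of \emph{submodular} losses, defined by
\begin{equation}\label{eq:sub}
L(z\wedge z')+L(z\vee z')\le L(z)+L(z')\qquad\text{for all }z,z'.
\end{equation}
Indeed, for such costs, classical optimal transport on the line is solved by sorting, whatever the number of marginals \cite{lorentz,tchen}. One may hope that sorting eigenvalues plays the same role here. We show that this is true for two marginals and false for many.

In Section \ref{sec:red}, we rewrite \eqref{eq:gauss} in terms of quadratic forms. In Section \ref{sec:two}, we prove that the PCA plan solves it for all pairs of Gaussians exactly when $L$ is submodular. The geometric input for the ``if'' part is not ours. It is a theorem on two ellipsoids which Schechtman, Schlumprecht and Zinn \cite{SSZ} proved in their work on the Gaussian correlation conjecture, and which does not seem to have been used for GW problems before. Section \ref{sec:many} contains our main result, a submodular loss for which the PCA plan between many standard Gaussians of dimensions one and two is not the best Gaussian plan. In Section \ref{sec:sharp}, we show that the dimensions in this example cannot be lowered. The number of marginals in the example is large, and we do not determine the smallest possible one.

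\section*{Notations}
\begin{itemize}
\item $z\wedge z'$ and $z\vee z'$ are the coordinatewise minimum and maximum, and $\one=(1,\dots,1)$.
\item A loss is \emph{strictly submodular} if \eqref{eq:sub} is strict whenever $z$ and $z'$ are not comparable. Recall that a $C^2$ function on a product of intervals is submodular if and only if $\partial_i\partial_jL\le0$ for all $i\neq j$.
\item For a symmetric matrix $A$, we write $Q_A(x)=x^TAx$, and $A\da$ is the diagonal matrix of the eigenvalues of $A$ in non-increasing order.
\item $g$ is a standard Gaussian vector, whose dimension is given by the context.
\item Gaussian measures may be degenerate. The \emph{rank} of a Gaussian plan is the rank of its covariance matrix.
\end{itemize}

\section{Reduction to quadratic forms}\label{sec:red}

\begin{lemma}\label{lem:red}
Let $\pi\in\Pi(\mu_1,\dots,\mu_k)$ be a Gaussian plan of rank at most $d$. Write it as the law of $(m_i+M_ig)_{i\le k}$ with $g\in\R^d$, and set $A_i=M_i^TM_i$. Then for every loss $L$,
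\begin{equation}
\Cost_L(\pi)=\E\,L\big(2Q_{A_1}(g),\dots,2Q_{A_k}(g)\big),\qquad
\Cost_L(\pi^*)=\E\,L\big(2Q_{A_1\da}(g),\dots,2Q_{A_k\da}(g)\big).
\end{equation}
\end{lemma}

\begin{proof}
The difference of two independent copies of $g$ has the law of $\sqrt2g$, which gives the first formula. The second follows in the same way from \eqref{eq:pca}, because $A_i$ and $\Sigma_i=M_iM_i^T$ have the same non-zero eigenvalues.
\end{proof}

Note that $Q_A(g)$ and $Q_{A\da}(g)$ have the same law. We will also use the standard identity
\begin{equation}\label{eq:wick}
\E[Q_A(g)Q_B(g)]=\tr(A)\tr(B)+2\tr(AB).
\end{equation}

\section{Case of two marginals}\label{sec:two}

\begin{theorem}\label{thm:two}
Let $L$ be a loss on $\R_+^2$.
\begin{enumerate}
\item If $L$ is submodular, then the PCA plans solve \eqref{eq:gauss} for every pair of Gaussian measures, in any dimensions. If $L$ is strictly submodular, there is no other solution.
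\item If $L$ is not submodular, then there are two isotropic Gaussian measures for which the independent plan has a strictly smaller cost than the PCA plans.
\end{enumerate}
\end{theorem}

We need two intermediary results. The first is Theorem 10 in the arXiv version of \cite{SSZ}, stated here for the uniform measure on the sphere.

\begin{lemma}[\textbf{Schechtman, Schlumprecht and Zinn, 1998, \cite{SSZ}}]\label{lem:ssz}
Let $\sigma$ be the uniform probability measure on the unit sphere of $\R^d$. Let $\mathcal E$ and $\mathcal F$ be centered solid ellipsoids whose axes are the coordinate axes. Then the minimum of $\sigma(\mathcal E\cap O\mathcal F)$ over orthogonal matrices $O$ is attained at a permutation matrix.
\end{lemma}

On a sphere, the complement of an ellipsoid is again cut out by an ellipsoid, so this minimum can be turned into a maximum. This gives the second result, whose proof is in the Appendix (Section \ref{sec:app}).

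\begin{lemma}\label{lem:orth}
Let $A,B$ be symmetric matrices of size $d$, and let $\xi$ be a rotation invariant random vector of $\R^d$. Then for all real $s,t$,
\begin{equation}\label{eq:orth}
\PP\big(Q_A(\xi)\ge s,\ Q_B(\xi)\ge t\big)\le\PP\big(Q_{A\da}(\xi)\ge s,\ Q_{B\da}(\xi)\ge t\big).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:two}]
\emph{1.} We use the classical representation of submodular functions of two variables (see \cite{tchen}). There is a positive measure $\lambda$ on $(0,\infty)^2$ such that
\[
\lambda\big((s,s']\times(t,t']\big)=L(s,t')+L(s',t)-L(s,t)-L(s',t').
\]
In particular, $L(u,v)=L(u,0)+L(0,v)-L(0,0)-\lambda((0,u]\times(0,v])$. Let $(U,V)$ and $(U^*,V^*)$ be the arguments of $L$ in Lemma \ref{lem:red}, for a Gaussian plan $\pi$ and for $\pi^*$. These two pairs have the same marginal laws, and all the terms are integrable. Tonelli's theorem gives
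\begin{equation}\label{eq:hoeff}
\Cost_L(\pi)-\Cost_L(\pi^*)=\int\big[\PP(U^*\ge s,V^*\ge t)-\PP(U\ge s,V\ge t)\big]\,d\lambda(s,t).
\end{equation}
The integrand is non-negative by Lemma \ref{lem:orth}, so $\pi^*$ is optimal.

Suppose now that $L$ is strictly submodular and that $\pi$ is also optimal. Then $\lambda$ charges every rectangle. The integrand of \eqref{eq:hoeff} is continuous from the lower left, so it vanishes on $(0,\infty)^2$. Integrating it against the Lebesgue measure gives $\E[UV]=\E[U^*V^*]$, and hence $\tr(A_1A_2)=\tr(A_1\da A_2\da)$ by \eqref{eq:wick}. By the equality case of von Neumann's trace inequality \cite{theobald}, $A_1$ and $A_2$ have a common orthonormal eigenbasis $(w_j)$ which sorts both spectra in non-increasing order. The non-zero vectors among the $M_iw_j$ are then orthogonal eigenvectors of $\Sigma_i$, with eigenvalues $\|M_iw_j\|^2$. Since $M_ig=\sum_j\langle g,w_j\rangle M_iw_j$, the plan $\pi$ has the form \eqref{eq:pca}.

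\emph{2.} We prove the contrapositive. Suppose that, for all $s,t>0$ and all $n$, the PCA plan between $\Nc(0,\frac{s}{2n}I_n)$ and $\Nc(0,\frac{t}{2n}I_n)$ is at least as good as the independent plan. This means that
\begin{equation}\label{eq:indep}
\E\,L(sW,tW)\le\E\,L(sW,tW'),
\end{equation}
where $nW$ and $nW'$ are independent $\chi^2_n$ variables. Let $\phi$ be a smooth probability density with compact support in $(0,\infty)$, and set
\[
\tilde L(s,t)=\int\!\!\int L(as,bt)\phi(a)\phi(b)\,da\,db.
\]
Then $\tilde L$ also satisfies \eqref{eq:indep}. It is smooth on $(0,\infty)^2$, and $|\partial_1\partial_2\tilde L(s,t)|\le C(1+s+t)^C/(st)$ for some $C$. Symmetrizing in $W$ and $W'$, we get
\[
0\ge\E\big[\tilde L(sW,tW)+\tilde L(sW',tW')-\tilde L(sW,tW')-\tilde L(sW',tW)\big]=st\,\E\big[(W-W')^2Z_n\big],
\]
where $Z_n$ is the average of $\partial_1\partial_2\tilde L$ over the rectangle with these four corners. As $n\to\infty$, $W$ tends to $1$ in probability, and each of its positive and negative moments is eventually bounded. Hence $Z_n\to\partial_1\partial_2\tilde L(s,t)$ in mean square. The variable $n(W-W')^2$ has mean $4$ and a bounded second moment, so $\partial_1\partial_2\tilde L(s,t)\le0$. Letting $\phi$ concentrate at $1$ and using the continuity of $L$, we conclude that $L$ is submodular.
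\end{proof}

\begin{coro}\label{cor:pq}
Let $p,q>0$. The PCA plans solve \eqref{eq:gauss} with $L=L_{p,q}$ for all pairs of Gaussian measures if and only if $p\ge1$. For $p>1$, they are the only solutions.
\end{coro}

\begin{proof}
The function $|a-b|^p$ is submodular for $p\ge1$ by convexity, and strictly so for $p>1$. For $p<1$, its mixed derivative is positive off the diagonal. The increasing change of variables $a=u^{q/2}$, $b=v^{q/2}$ preserves these properties.
\end{proof}

\paragraph{Link with M\'emoli's distance}
Let $(\alpha_j)$ and $(\beta_j)$ be the sorted eigenvalues of $\Sigma_1$ and $\Sigma_2$, padded with zeros, and let $H(s,t)=\prod_j(1+2s\alpha_j+2t\beta_j)^{-1/2}$. For the unsquared ground distance and $p=2$, the value of \eqref{eq:gauss} is
\[
2\tr(\Sigma_1)+2\tr(\Sigma_2)-\frac1{\Gamma(\frac12)^2}\int_0^\infty\!\!\int_0^\infty\frac{1-H(s,0)-H(0,t)+H(s,t)}{(st)^{3/2}}\,ds\,dt .
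\]
This follows from Corollary \ref{cor:pq}, Lemma \ref{lem:red} and the formula $2\Gamma(\frac12)\sqrt u=\int_0^\infty(1-e^{-su})s^{-3/2}ds$.

\paragraph{Link with Gromov-Monge and with elliptical laws}
If $\Sigma_1$ is non-singular and $n_2\le n_1$, the PCA plan is induced by the affine map of \cite{SDD}. This map is therefore the best affine transport map for all submodular losses at once. Moreover, the proof that \eqref{eq:hoeff} is non-negative only uses the rotation invariance of $g-g'$. So the PCA plan is also optimal among the jointly elliptical plans of \cite{HSY}, for every submodular loss, as soon as the marginals have the moments required by the growth of $L$.

\section{A counterexample with many marginals}\label{sec:many}

Theorem \ref{thm:two} says that the PCA plan makes every pair of distances as positively dependent as a Gaussian plan can. The same is not true of the whole vector of distances.

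\begin{theorem}\label{thm:many}
There exist an integer $N$ and a smooth submodular loss $L$ on $\R_+^{2N+2}$, which is non-negative and vanishes exactly when all its arguments are equal, with the following property. If the marginals are $N+1$ copies of $\Nc(0,1)$ and $N+1$ copies of $\Nc(0,I_2)$, then some Gaussian plan $\pi$ of rank $3$ satisfies
\begin{equation}
\Cost_L(\pi)<\Cost_L(\pi^*).
\end{equation}
\end{theorem}

The PCA plan projects a vector $g\in\R^3$ on one line and on one plane containing this line. We will tilt each copy of the line and of the plane slightly. To first order, the squared norms then move by combinations of
\[
g_1g_2,\qquad g_2g_3,\qquad g_1g_3.
\]
These variables are centered and uncorrelated, but their product is non-negative, and a suitable quartic polynomial can profit from this. The idea of exploiting three such waves comes from \v{S}ver\'ak's example of a rank-one convex function which is not quasiconvex \cite{sverak}.

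The difficulty is to make the polynomial submodular. Positive mixed derivatives can be removed by subtracting products of pairs of variables, but by Theorem \ref{thm:two} every such correction favors the PCA plan. We arrange the lines and the planes along two long zigzags, in such a way that the total price of the corrections tends to zero.

Let $N$ be even. For $x=(x_0,\dots,x_N)\in\R^{N+1}$, we write $\Delta_ix=x_i-x_{i-1}$ for $1\le i\le N$, and
\[
s(x)=\frac{x_N-x_0}{N},\qquad
\varphi_+(x)=\frac2N\sum_{i\text{ even}}(\Delta_ix)^2,\qquad
\varphi_-(x)=\frac2N\sum_{i\text{ odd}}(\Delta_ix)^2 .
\]
Our quartic polynomial on $\R^{N+1}\times\R^{N+1}$ is
\begin{equation}\label{eq:G}
\begin{split}
G(x,y)&=\big(1+2s(y)\big)^2\varphi_+(x)+\big(1-2s(y)\big)^2\varphi_-(x)\\
&\quad+4\big(4+s(x)\big)^2\varphi_+(y)+4\big(4-s(x)\big)^2\varphi_-(y)-8s(x)^2s(y)^2 .
\end{split}
\end{equation}
It vanishes when $x$ and $y$ are both constant sequences. Let $J$ be the set of the $4N$ pairs $(i,j)\in\{0,\dots,N\}^2$ such that $i$ or $j$ belongs to $\{0,N\}$.

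The proof of the theorem uses three lemmas, which are proved in the Appendix. The first says that $G$ is nearly submodular.

\begin{lemma}\label{lem:G}
For $i\ne j$, we have $\partial_{x_i}\partial_{x_j}G\le0$ and $\partial_{y_i}\partial_{y_j}G\le0$. For $(i,j)\notin J$, we have $\partial_{x_i}\partial_{y_j}G=0$. Moreover, if all the $|\Delta_ix|$ and $|\Delta_iy|$ are at most $M$, with $M\ge1$, then
\[
|G|\le CM^4,\qquad|\partial_{x_i}G|+|\partial_{y_j}G|\le\frac{CM^3}{N},\qquad|\partial_{x_i}\partial_{y_j}G|\le\frac{CM^2}{N^2}
\]
for all $i,j$, where $C$ is an absolute constant.
\end{lemma}

The second says that, after a localization, $G$ is negative on average along zigzags.

\begin{lemma}\label{lem:neg}
If $g\in\R^3$ and if, for all $i$,
\begin{equation}\label{eq:zig}
\Delta_ix=4g_1g_2-(-1)^ig_1g_3,\qquad\Delta_iy=g_2g_3-(-1)^ig_1g_3,
\end{equation}
then $G(x,y)=G_\infty(g)$, where $G_\infty$ is a polynomial which does not depend on $N$. There is a smooth compactly supported function $\rho:\R^2\to\R_+$ such that, for $g$ standard Gaussian,
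\begin{equation}
\gamma:=\E\big[\rho(g_1^2,g_1^2+g_2^2)\,G_\infty(g)\big]<0 .
\end{equation}
\end{lemma}

The third is an extension result, based on the fact that partial minimization preserves submodularity \cite{topkis}.

\begin{lemma}\label{lem:ext}
Let $\Dom\subset\R^k$ be non-empty, compact, convex, and stable under $\wedge$ and $\vee$. Let $F\in C^2(\R^k)$ satisfy, on $\Dom$, $\partial_i\partial_jF\le0$ for all $i\neq j$ and $|\partial_iF|\le\Lambda$ for all $i$. Then
\[
\tilde F(z)=\min_{w\in\Dom}\big(F(w)+\Lambda\|z-w\|_1\big)
\]
is submodular on $\R^k$, is $\Lambda$-Lipschitz for $\|\cdot\|_1$, and coincides with $F$ on $\Dom$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:many}]
We fix $\rho$ as in Lemma \ref{lem:neg}. Let $M$ be a large even integer, and set
\[
N=M^3,\qquad\varepsilon=N^{-4}.
\]
The positive constants $C,c$ below, and those in the notation $O(\cdot)$, do not depend on $M$.

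\medskip\noindent\emph{Step 1: the plan.}
Let $t_i=0$ for $i$ even and $t_i=1$ for $i$ odd. For $0\le i\le N$, let $a_i$ and $b_i$ be the unit vectors of $\R^3$ obtained by normalizing, respectively,
\[
\Big(1,\ 2\varepsilon i,\ \frac{\varepsilon t_i}2\Big)\qquad\text{and}\qquad\Big(-\frac{\varepsilon t_i}2,\ -\frac{\varepsilon i}2,\ 1\Big).
\]
Let $X_i=\langle a_i,g\rangle$, and let $Y_i$ be the orthogonal projection of $g$ on $b_i^\perp$, written in an orthonormal basis of this plane. The law $\pi$ of $(X_0,\dots,X_N,Y_0,\dots,Y_N)$ is a Gaussian plan of rank $3$ with the required marginals. Set
\[
U_i=\langle a_i,g\rangle^2,\qquad V_i=\|g\|^2-\langle b_i,g\rangle^2,\qquad U_i^*=g_1^2,\qquad V_i^*=g_1^2+g_2^2 .
\]
By Lemma \ref{lem:red}, $\Cost_L(\pi)=\E L(2U,2V)$ and $\Cost_L(\pi^*)=\E L(2U^*,2V^*)$. We have $U_0=U_0^*$ and $V_0=V_0^*$. Expanding the squares gives, uniformly in $i$,
\begin{equation}\label{eq:exp}
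\begin{split}
U_i&=U_0+\varepsilon\,(4i\,g_1g_2+t_i\,g_1g_3)+O(\varepsilon^2N^2\|g\|^2),\\
V_i&=V_0+\varepsilon\,(i\,g_2g_3+t_i\,g_1g_3)+O(\varepsilon^2N^2\|g\|^2).
\end{split}
\end{equation}
Thus the increments of $U/\varepsilon$ and $V/\varepsilon$ are given by \eqref{eq:zig}, up to an error $O(N^{-2}\|g\|^2)$. In particular they are bounded by $C\|g\|^2$. Since $s$ and $\varphi_\pm$ are averages of increments and of their squares, $G(U/\varepsilon,V/\varepsilon)$ is bounded in absolute value by $C(1+\|g\|^8)$ and tends to $G_\infty(g)$ as $M\to\infty$. By dominated convergence,
\begin{equation}\label{eq:gain}
\E\big[\rho(U_0,V_0)\,G(U/\varepsilon,V/\varepsilon)\big]\longrightarrow\gamma<0,\qquad\text{whereas}\qquad G(U^*/\varepsilon,V^*/\varepsilon)=0 .
\end{equation}

Although the tilts are as large as $\varepsilon N$, every line stays much closer than this to every plane:
\[
|\langle a_i,b_j\rangle|\le\Big|\frac\varepsilon2(t_i-t_j)-\varepsilon^2ij\Big|\le\varepsilon .
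\]
Using \eqref{eq:wick}, we obtain
\begin{equation}\label{eq:def}
\begin{split}
\E[U_i^*V_j^*-U_iV_j]&=2\langle a_i,b_j\rangle^2\le2\varepsilon^2,\\
\E[U_0^*U_i^*-U_0U_i]&=2\big(1-\langle a_0,a_i\rangle^2\big)\le C\varepsilon^2N^2,\\
\E[V_0^*V_i^*-V_0V_i]&=2\big(1-\langle b_0,b_i\rangle^2\big)\le C\varepsilon^2N^2 .
\end{split}
\end{equation}

\medskip\noindent\emph{Step 2: correcting the mixed derivatives.}
Let
\[
\Dom=\big\{(u,v)\in[0,M]^{2N+2}:\ |\Delta_iu|\le\varepsilon M\text{ and }|\Delta_iv|\le\varepsilon M\text{ for all }i\big\}.
\]
This set is compact, convex, and stable under $\wedge$ and $\vee$. For a constant $K$, define
\begin{equation}\label{eq:F}
F(u,v)=\rho(u_0,v_0)\,G\Big(\frac u\varepsilon,\frac v\varepsilon\Big)-\frac{KM^2}{N^2\varepsilon^2}\sum_{(i,j)\in J}u_iv_j-\frac K\varepsilon\sum_{i=1}^N(u_0u_i+v_0v_i).
\end{equation}
We differentiate the first term with respect to two distinct variables, at a point of $\Dom$, and apply Lemma \ref{lem:G}. There are two kinds of contributions.
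\begin{itemize}
\item Both derivatives fall on $G$. The result is non-positive for the pairs $(u_i,u_j)$ and $(v_i,v_j)$. For a pair $(u_i,v_j)$, it is zero if $(i,j)\notin J$, and at most $CM^2/(N^2\varepsilon^2)$ otherwise.
\item At least one derivative falls on $\rho$. Then one of the two variables is $u_0$ or $v_0$, and the result is at most
\[
C\Big(\frac{M^3}{N\varepsilon}+M^4\Big)\le\frac{2C}{\varepsilon}\le\frac{2CM^2}{N^2\varepsilon^2}.
\]
\end{itemize}
Every pair of variables containing $u_0$ or $v_0$ appears in one of the two sums of \eqref{eq:F}. We can therefore fix $K$, independently of $M$, so that all the mixed second derivatives of $F$ are non-positive on $\Dom$.

By \eqref{eq:def}, the contribution of the two sums to $\E F(U,V)-\E F(U^*,V^*)$ is non-negative and at most
\[
\frac{KM^2}{N^2\varepsilon^2}\cdot4N\cdot2\varepsilon^2+\frac K\varepsilon\cdot2N\cdot C\varepsilon^2N^2=\frac{8K}{M}+\frac{2KC}{N}.
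\]
Together with \eqref{eq:gain}, this gives
\begin{equation}\label{eq:lim}
\E F(U,V)-\E F(U^*,V^*)\longrightarrow\gamma\qquad\text{as }M\to\infty .
\end{equation}

\medskip\noindent\emph{Step 3: extension.}
On $\Dom$, the function $F$ and its first derivatives are bounded by $CM^C$. Let $\tilde F$ be the submodular extension given by Lemma \ref{lem:ext}, with $\Lambda=CM^C$. By \eqref{eq:exp}, both $(U,V)$ and $(U^*,V^*)$ belong to $\Dom$ when $\|g\|^2\le cM$. For every $g$, the values of $|F|$ and $|\tilde F|$ at these two points are at most $CM^C(1+\|g\|^8)$. Replacing $F$ by $\tilde F$ therefore changes the left-hand side of \eqref{eq:lim} by at most
\[
CM^C\,\E\big[(1+\|g\|^8)\,1_{\{\|g\|^2>cM\}}\big],
\]
which tends to $0$ because the expectation decays exponentially in $M$. We now fix $M$ so large that
\begin{equation}\label{eq:strict}
\E\tilde F(U,V)<\E\tilde F(U^*,V^*).
\end{equation}

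\medskip\noindent\emph{Step 4: normalization.}
Since $\tilde F$ is Lipschitz, its convolution $F_1$ with a narrow enough mollifier still satisfies \eqref{eq:strict}. The function $F_1$ is smooth, Lipschitz and submodular. For $z\in\R_+^{2N+2}$, set
\[
F_2(z)=F_1(z)-F_1(0)-\sum_i\int_0^{z_i}\partial_iF_1(t\one)\,dt .
\]
We have subtracted functions of one variable, whose expectations are the same for both plans. So $F_2$ is submodular and satisfies \eqref{eq:strict}. Differentiating $t\mapsto F_1(z\wedge t\one)$ gives
\[
F_2(z)=\sum_i\int_0^{z_i}\big[\partial_iF_1(z\wedge t\one)-\partial_iF_1(t\one)\big]\,dt .
\]
For $t\le z_i$, the points $z\wedge t\one\le t\one$ have the same $i$-th coordinate, so each bracket is non-negative by submodularity. Hence $F_2\ge0$, with equality when all the $z_i$ are equal. For $\eta>0$ small enough, the loss
\[
L(z)=F_2(z/2)+\eta\sum_{i<j}(z_i-z_j)^2
\]
has all the required properties.
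\end{proof}

\paragraph{Link with stochastic orders}
This failure cannot be detected from joint distribution functions. For the marginals of Theorem \ref{thm:many}, the PCA plan maximizes, among Gaussian plans, the probability that all the distances exceed given thresholds. To see this, keep only the largest threshold in each of the two groups and apply Lemma \ref{lem:orth}. The same argument with $-A$ and $-B$ shows that it also maximizes the probability that all the distances stay below given thresholds. It is known that, for general random vectors of dimension at least three, such orthant inequalities do not imply the supermodular order \cite{MS}. Theorem \ref{thm:many} shows that this gap occurs for quadratic forms in three Gaussian variables.

\section{Sharpness of the dimensions and particular cases}\label{sec:sharp}

We use the following classical inequality \cite{lorentz,tchen}. Suppose that $Z_i$ and $Z_i^*$ have the same law for each $i$, and that the $Z_i^*$ are non-decreasing functions of a single random variable. Then $\E L(Z^*)\le\E L(Z)$ for every continuous submodular $L$ when the variables are bounded. By truncation, this also holds for submodular losses and non-negative variables with finite moments of all orders.

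\begin{prop}\label{prop:pos}
Let $\mu_1,\dots,\mu_k$ be Gaussian measures, let $\pi\in\Pi(\mu_1,\dots,\mu_k)$, and let $L$ be a submodular loss. Then $\Cost_L(\pi^*)\le\Cost_L(\pi)$ in each of the following cases:
\begin{enumerate}
\item all the $\mu_i$ are measures on $\R$;
\item $\pi$ is Gaussian of rank at most $2$;
\item $\pi$ is Gaussian and $L$ is a sum of submodular losses of two variables.
\end{enumerate}
\end{prop}

\begin{proof}
In the first case, the squared distances under $\pi^*$ are non-negative multiples of a single variable, and the classical inequality applies. In the second case, we use Lemma \ref{lem:red} with $d=2$ and condition on $\|g\|$. The variables $Q_{A_i}(g)$ and $Q_{A_i\da}(g)$ have the same conditional law, and the latter is a non-decreasing function of $g_1^2$. So the classical inequality applies again. The third case follows from Theorem \ref{thm:two}, since the law of each pair $(X_i,X_j)$ in \eqref{eq:pca} is a PCA plan.
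\end{proof}

The third case includes the losses $\sum_{i<j}w_iw_j(z_i^{q/2}-z_j^{q/2})^2$ with $w_i\ge0$, which are those of GW barycenters with exponent $2$ \cite{BBS}. For general submodular losses, we obtain exact thresholds.

\begin{coro}\label{cor:thr}
Fix $d\ge1$, and consider all $k\ge2$, all non-degenerate Gaussian measures $\mu_1,\dots,\mu_k$ on $\R^d$, and all submodular losses.
\begin{enumerate}
\item The PCA plan is always optimal among Gaussian plans if and only if $d=1$.
\item The PCA plan is always optimal among the plans $(I_d,T_2,\dots,T_k)\#\mu_1$, with $T_i$ affine and $T_i\#\mu_1=\mu_i$, if and only if $d\le2$.
\end{enumerate}
\end{coro}

\begin{proof}
Plans induced by affine maps are Gaussian of rank $d$, so both positive statements follow from Proposition \ref{prop:pos}. For the negative ones, we perturb the example of Theorem \ref{thm:many}, keeping its loss.

For $d=2$, we replace each $X_i$ by $(X_i,\delta g_4)$, with $\delta>0$. For $d\ge3$, let $A_1,\dots,A_{2N+2}$ be the matrices $a_ia_i^T$ and $I_3-b_ib_i^T$, padded with zeros to size $d$. We take the joint law of the vectors $(A_l+\delta I_d)^{\frac12}g$ with $g\in\R^d$, which is induced by linear maps. In both cases the marginals are non-degenerate. As $\delta\to0$, Lemma \ref{lem:red} and dominated convergence show that the costs of this plan and of the PCA plan tend to the two costs in Theorem \ref{thm:many}. The strict inequality therefore persists for small $\delta$.
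\end{proof}

\section{Conclusion}

The optimality of the PCA plan among Gaussian plans does not rely on the quadratic structure used in \cite{SDD}. For two marginals, it holds for all pairs of Gaussians exactly when the loss is submodular. For many marginals, submodularity is no longer enough, already in the plane. We do not know whether a counterexample exists with three marginals, or with a loss which is both submodular and convex.

\section{Appendix: proof of the lemmas}\label{sec:app}

\subsection{Proof of Lemma \ref{lem:orth}}
\begin{proof}
Conditioning on $\|\xi\|$ and rescaling, we may suppose that $\xi$ is uniform on the unit sphere. Let
\[
f(A,B)=\PP\big(Q_A(\xi)\le s,\ Q_B(\xi)\ge t\big).
\]
For $c$ large, $f(A,B)$ is the $\sigma$-measure of the intersection of the two ellipsoids $\{Q_{cI+A}\le c+s\}$ and $\{Q_{cI-B}\le c-t\}$. By Lemma \ref{lem:ssz}, we have $f(A,B)\ge f(A\da,B')$ for some diagonal matrix $B'=\operatorname{diag}(\beta)$ with the same eigenvalues as $B$.

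Write $A\da=\operatorname{diag}(\alpha)$, and suppose that $\beta_i<\beta_j$ for some $i<j$. Let $w=\xi_i^2-\xi_j^2$, and condition on $|w|$ and on the $\xi_l$ with $l\ne i,j$. The sign of $w$ is then uniform, and
\[
\big(Q_{A\da}(\xi),Q_{B'}(\xi)\big)=\Big(u+\frac{\alpha_i-\alpha_j}2\,w,\ v-\frac{\beta_j-\beta_i}2\,w\Big),
\]
where $u$ and $v$ are fixed by the conditioning. Exchanging $\beta_i$ and $\beta_j$ turns the minus sign in front of the last fraction into a plus sign. This replaces the two possible values of the pair by their minimum and their maximum. The indicator function of $(-\infty,s]\times[t,\infty)$ is submodular, so the exchange does not increase $f$. After finitely many exchanges, we get $f(A,B)\ge f(A\da,B\da)$.

Taking left limits in $s$, the same inequality holds with $<s$ in place of $\le s$. Subtracting it from $\PP(Q_B(\xi)\ge t)=\PP(Q_{B\da}(\xi)\ge t)$ gives \eqref{eq:orth}.
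\end{proof}

\subsection{Proof of Lemma \ref{lem:G}}
\begin{proof}
Since $s(x)$ is the average of the $\Delta_ix$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:cs}
\varphi_+(x)+\varphi_-(x)\ge2s(x)^2 .
\end{equation}
Fix $y$. As a function of $x$, $G$ is the sum of an affine function, of a non-negative combination of the $(x_i-x_{i-1})^2$, and of
\[
\big[4\varphi_+(y)+4\varphi_-(y)-8s(y)^2\big]\frac{(x_N-x_0)^2}{N^2}.
\]
The bracket is non-negative by \eqref{eq:cs}, so $\partial_{x_i}\partial_{x_j}G\le0$ for $i\neq j$. When $x$ is fixed, the coefficient of $s(y)^2$ is $4\varphi_+(x)+4\varphi_-(x)-8s(x)^2$, and the same argument applies.

Each of the five terms of \eqref{eq:G} is a product of a function of $x$ and a function of $y$. In each product, at least one factor depends only on the two endpoints of its sequence. Hence $\partial_{x_i}\partial_{y_j}G=0$ outside $J$.

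Finally, if the increments are bounded by $M$, then $|s|\le M$, $|\varphi_\pm|\le M^2$, $|\partial_is|\le1/N$ and $|\partial_i\varphi_\pm|\le4M/N$. So each factor is $O(M^2)$, and its first derivatives are $O(M/N)$. The three bounds follow.
\end{proof}

\subsection{Proof of Lemma \ref{lem:neg}}
\begin{proof}
Under \eqref{eq:zig}, since $N$ is even, we have
\[
s(x)=4g_1g_2,\qquad s(y)=g_2g_3,\qquad\varphi_\pm(x)=g_1^2(4g_2\mp g_3)^2,\qquad\varphi_\pm(y)=g_3^2(g_2\mp g_1)^2 .
\]
This proves the first assertion. Suppose now that $|g_1|=|g_2|=1$, and set $h=g_2g_3$. Then $(1\pm g_1g_2)(g_2\mp g_1)=0$, so the third and fourth terms of \eqref{eq:G} vanish. We are left with
\[
G_\infty(g)=(1+2h)^2(4-h)^2+(1-2h)^2(4+h)^2-128h^2=32-62h^2+8h^4 .
\]
Its mean with respect to $g_3$ is $32-62+24=-6$. The conditional mean $\E[G_\infty(g)\mid g_1,g_2]$ is a polynomial in $(g_1,g_2)$, so it is negative near the four points $(\pm1,\pm1)$. Any smooth $\rho\ge0$ with $\rho(1,2)>0$, supported close enough to $(1,2)$, therefore gives $\gamma<0$.
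\end{proof}

\subsection{Proof of Lemma \ref{lem:ext}}
\begin{proof}
For $w,w'\in\Dom$, the parallelogram with vertices $w\wedge w'$, $w$, $w\vee w'$ and $w'$ lies in $\Dom$. Its two edge vectors $w-w\wedge w'$ and $w'-w\wedge w'$ are non-negative and have disjoint supports. Integrating the mixed derivative of $F$ along these two vectors over the parallelogram gives
\[
F(w\wedge w')+F(w\vee w')\le F(w)+F(w').
\]
Since $\Dom$ is convex, $F$ is $\Lambda$-Lipschitz on $\Dom$ for $\|\cdot\|_1$, so $\tilde F=F$ there. The function $\tilde F$ is $\Lambda$-Lipschitz as a minimum of $\Lambda$-Lipschitz functions.

Finally, let $w$ and $w'$ attain the minimum for $z$ and $z'$. Coordinate by coordinate, we have
\[
\|z\wedge z'-w\wedge w'\|_1+\|z\vee z'-w\vee w'\|_1\le\|z-w\|_1+\|z'-w'\|_1 .
\]
Using $w\wedge w'$ and $w\vee w'$ as competitors, we get $\tilde F(z\wedge z')+\tilde F(z\vee z')\le\tilde F(z)+\tilde F(z')$.
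\end{proof}

\end{document}
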